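# Exact probabilistic bounds for robust counterpart optimization with conservatively attributed log-concave distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic bounds for robust counterparts are often computed from distributions that are attributed to the uncertain parameters in place of the unknown true ones. We show that, beyond an explicit threshold, such an attribution is exactly the worst case for the violation probability, with no symmetry assumption. Let the attributed distributions be log-concave on $[-1,1]$ with mean zero. Let the true parameters be independent, with mean zero and with unimodal likelihood ratios relative to the attributed distributions. If the slack of a linear constraint is at least the Euclidean norm of its perturbation coefficients, then the true violation probability is at most the attributed one. No smaller multiple of the norm suffices. In this range, the uniform distribution is therefore the worst case among all independent, unimodal, mean-zero parameters on $[-1,1]$.

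A second bound covers every positive slack and also unbounded log-concave attributions. An attributed probability $\epsilon<1/e$ implies a true probability of at most $\epsilon L/(L-1+\epsilon)$, where $L=\ln(1/\epsilon)$, and this function is best possible. The two results yield optimal *a priori* bounds for several standard pairs of attributed distribution and uncertainty set.

## 1. Introduction

A robust counterpart enforces an uncertain constraint over a prescribed uncertainty set. The size of the set is chosen through an *a priori* bound on the probability of violation, and a computed solution is assessed through an *a posteriori* bound (Ben-Tal and Nemirovski, 2000; Bertsimas and Sim, 2004; Kang et al., 2013; Bertsimas et al., 2021). Any looseness in these bounds is paid for in the objective function.

Guzman et al. (2017) derived *a priori* bounds from the cumulant generating functions of the parameters. Since true distributions are rarely known, they recommended attributing a conservative distribution, usually the uniform one. They observed that it also covers some asymmetric distributions, such as triangular ones. In their work, an attribution is conservative when it increases a Chernoff bound. The modeler needs to know whether it increases the violation probability itself. If it does, the Chernoff bound can be discarded, and the probability computed under the attributed distributions is both a valid guarantee and the best possible one.

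For symmetric parameters the answer is classical. The peakedness theorem of Birnbaum (1948) and the uniformity principle of Barmish and Lagoa (1997) show that the uniform distribution is the worst case among symmetric unimodal distributions; see also Shapiro (2006) and Nemirovski and Shapiro (2006). These arguments depend on symmetry. Without it, even unimodality is not preserved under summation (Chung, 1953). For nonsymmetric unimodal parameters, Lagoa (2003) reduced the worst case to a search over truncated uniform distributions. A comparison in the convex order gives an explicit bound that loses a factor of $e$ (Pinelis, 1998; Bentkus, 2004). To our knowledge, this is the best constant available in the generality considered here.

We prove two theorems for independent mean-zero parameters whose likelihood ratios, relative to mean-zero log-concave attributed distributions, are unimodal. The attributed distributions may differ between parameters, and neither they nor the true distributions need be symmetric.

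- **Theorem 1** replaces the factor $e$ by the best possible function of the attributed probability $\epsilon<1/e$. The new factor tends to 1 as $\epsilon\to0$.
- **Theorem 2**, the main result, removes the factor altogether. It requires attributed distributions on $[-1,1]$ and a slack of at least the Euclidean norm of the perturbation coefficients. It thus covers every robust feasible point of every uncertainty set that contains the unit ball.

The proofs compare Stein kernels (Stein, 1986). For a normal reference, a bound on the kernel is known to pass to sums (Cacoullos et al., 1994), and Viens (2009) showed that it bounds the tail at $t$ by $1+t^{-2}$ times the normal tail. Eden and Viens (2013) treated Pearson references. Our first step shows that kernel domination passes to sums for arbitrary log-concave references. Our second step propagates a differential inequality for the difference of two stop-loss functions. It adds one summand at a time, as do the Gaussian tail comparisons of Bobkov et al. (2001) and He et al. (2023).

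Section 2 fixes notation and recalls existing bounds. Section 3 contains the new bounds, Section 4 describes their use, and Section 5 compares them with existing ones. Section 6 concludes. The lemmas are proved in the appendices.

## 2. Background

### 2.1. Modeling considerations

Consider one constraint with $n$ uncertain parameters,

$$\sum_j a_jx_j+\sum_{j=1}^n\xi_j\hat a_jx_j\le b. \tag{1}$$

For a given $x$, put $c_j=\hat a_jx_j$ and let $t=b-\sum_ja_jx_j$ be the nominal slack. The constraint is violated when $c^\top\xi>t$. We assume that $c\ne0$.

A random variable is *centered* if its mean is zero, and *log-concave* if it has a log-concave density. For a log-concave $Y$, we write $I$ for the interior of its support and set its density $g$ to zero outside $I$. We use the following standard facts (see Lovász and Vempala, 2007). Sums of independent log-concave variables are log-concave. Their distribution and tail functions are log-concave, and their densities decay exponentially. A centered log-concave $Y$ satisfies $\Pr\{Y>0\}\ge1/e$.

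Throughout, $U$ is uniform on $[-1,1]$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

**Definition 1.** Let $Y$ be centered and log-concave. A centered random variable $X$ is *unimodal relative to* $Y$ if its law is

$$\varphi(x)g(x)\,dx+p\,\delta_m ,$$

where $m$ lies in the closure of $I$, $p\ge0$, and $\varphi\ge0$ is nondecreasing to the left of $m$ and nonincreasing to the right of $m$.

This is essentially the uniform conditional variability order of Whitt (1985), with equal means. For $Y=U$, it describes all centered unimodal distributions on $[-1,1]$, wherever the mode lies.

The attributed variables $\eta_1,\dots,\eta_n$ are always independent, centered and log-concave. Define

$$P^\eta(c,t)=\Pr\{c^\top\eta>t\},\qquad P^*(c,t)=\sup\Pr\{c^\top\xi>t\}, \tag{2}$$

where the supremum is over all independent $\xi_1,\dots,\xi_n$ with $\xi_j$ unimodal relative to $\eta_j$. The choice $\xi=\eta$ is allowed, so $P^\eta\le P^*$.

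### 2.2. Uncertainty sets

The robust counterpart of (1) with uncertainty set $\mathcal U$ is $t\ge h_{\mathcal U}(c)$, where $h_{\mathcal U}$ is the support function. For the box, ellipsoidal and polyhedral sets, $h_{\mathcal U}(c)$ equals $\Psi\|c\|_1$, $\Omega\|c\|_2$ and $\Gamma\|c\|_\infty$, respectively. The interval + ellipsoidal and interval + polyhedral sets are the intersections of the last two with $[-1,1]^n$. For these,

$$h_{\mathcal U\cap[-1,1]^n}(c)=\min_z\big\{\|c-z\|_1+h_{\mathcal U}(z)\big\}. \tag{3}$$

### 2.3. Probabilistic bounds

The optimal *a posteriori* bound for this model is $P^*(c,t)$. The optimal *a priori* bound is

$$B^*(\mathcal U)=\sup_{c\ne0}P^*\big(c,h_{\mathcal U}(c)\big).$$

Each $\xi_j$ in (2) precedes $\eta_j$ in the convex order (Whitt, 1985). This gives two existing bounds:

$$P^*(c,t)\le\inf_{\theta>0}\exp\Big(-\theta t+\sum_j\ln\mathbf E\,e^{\theta c_j\eta_j}\Big), \tag{4}$$

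$$P^*(c,t)\le e\,P^\eta(c,t). \tag{5}$$

The bounds of Kang et al. (2013) and Guzman et al. (2017) are derived from (4). Bound (5) follows from Pinelis (1998) or Bentkus (2004).

## 3. Bounds for Conservatively Attributed Probability Distributions

For a finite measure $\mu$ with mean zero, define

$$q_\mu(s)=\int_{(s,\infty)}x\,\mu(dx).$$

We write $q_X$ when $\mu$ is the law of $X$. The function $q_\mu$ is nonnegative, right-continuous, and continuous at 0. It satisfies

$$dq_\mu=-s\,\mu(ds),\qquad q_{\mu_1*\mu_2}=q_{\mu_1}*\mu_2+\mu_1*q_{\mu_2}. \tag{6}$$

The *Stein kernel* of a centered log-concave $Y$ is $\tau_Y=q_Y/g$ on $I$, extended by zero. For example, $\tau_{dU}(s)=(d^2-s^2)_+/2$. For a centered $X$ with law $\mu$, we write $X\preceq Y$ if

$$q_\mu(s)\,ds\le\tau_Y(s)\,\mu(ds)\quad\text{as measures on }\mathbb R. \tag{7}$$

The *gap function* of a pair $(X,Y)$ is

$$W(s)=\mathbf E(Y-s)_+-\mathbf E(X-s)_+ .$$

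For a gap function, a prime denotes the right derivative. For every $s$,

$$W'(s)=\Pr\{X>s\}-\Pr\{Y>s\},\qquad W(s)-sW'(s)=q_Y(s)-q_X(s). \tag{8}$$

Lemma 1 of Appendix A shows that relative unimodality implies $X\preceq Y$. Lemma 3 shows that $\preceq$ is preserved under independent sums. Both theorems start from these facts.

### 3.1. General log-concave attributions

**Theorem 1.** *Let $\eta_1,\dots,\eta_n$ be independent, centered and log-concave, and put $T=c^\top\eta$. For every $t>0$,*

$$P^*(c,t)\le\frac{q_T(t)}{q_T(t)+t\Pr\{T\le t\}}, \tag{LC1}$$

*with equality when $c$ has one nonzero entry. If $\epsilon=P^\eta(c,t)\in(0,1/e)$ and $L=\ln(1/\epsilon)$, then*

$$P^*(c,t)\le\frac{\epsilon L}{L-1+\epsilon}. \tag{LC1$'$}$$

*No smaller function of $\epsilon$ is valid for all such attributions.*

*Proof.* Relative unimodality is invariant under scaling and reflection. Lemma 1(i) therefore gives $c_j\xi_j\preceq c_j\eta_j$ whenever $c_j\neq0$. Lemma 3 gives $c^\top\xi\preceq T$, and Lemma 1(v) gives (LC1).

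Suppose that $c$ has one nonzero entry. If $\Pr\{T>t\}=0$, both sides of (LC1) vanish. Otherwise, take $r>t$ in the interior of the support of $T$. Restrict the law of $T$ to $(-\infty,r)$, add an atom of mass $q_T(r)/r$ at $r$, and normalize. The resulting law is centered and unimodal relative to $T$. Its mass above $t$ tends to the right side of (LC1) as $r\downarrow t$.

The tail of $T$ is log-concave and is at least $1/e$ at zero. Hence $\Pr\{T>t+v\}\le\epsilon e^{-v(L-1)/t}$ for $v\ge0$. Integration gives $q_T(t)\le\epsilon tL/(L-1)$, and (LC1′) follows from (LC1). Equality holds when $n=1$, $c=1$ and $\eta_1+1$ is standard exponential. $\square$

**Corollary 1.1.** *With uniform attributions on $[-1,1]$, the box set with $0<\Psi\le1$ has*

$$B^*=\frac{1-\Psi}{1+\Psi}. \tag{LC2}$$

*With standard normal attributions, the ellipsoidal set with $\Omega>0$ has*

$$B^*=\frac{\phi(\Omega)}{\phi(\Omega)+\Omega\,\Phi(\Omega)}. \tag{LC3}$$

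*Proof.* In the uniform case, $c^\top\xi\preceq T$ and $|T|\le\|c\|_1$. Lemma 1(ii) gives $c^\top\xi\preceq\|c\|_1U$, and Lemma 1(v) at $t=\Psi\|c\|_1$ gives the upper bound. In the normal case, $T/\|c\|_2$ is standard normal, and (LC1) gives the upper bound. By Theorem 1, both bounds are attained at $c=(1,0,\dots,0)$. $\square$

**Example 1.** Guzman et al. (2017, Example 1) consider uniform, triangular and raised cosine parameters with a box set. They obtain $\Psi=0.926$ for a violation probability of 0.1. By (LC2), $\Psi=9/11\approx0.818$ suffices. This value remains valid if the three distributions are replaced by any centered unimodal distributions on $[-1,1]$.

### 3.2. Bounded log-concave attributions

**Theorem 2.** *Let $\eta_1,\dots,\eta_n$ be independent, centered and log-concave, with values in $[-1,1]$. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\xi_j$ unimodal relative to $\eta_j$. Then*

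$$\Pr\{c^\top\xi>t\}\le\Pr\{c^\top\eta>t\}\qquad\text{for all }t\ge\|c\|_2. \tag{LC4}$$

*Equivalently, $P^*(c,t)=P^\eta(c,t)$ in this range. The threshold cannot be replaced by $\gamma\|c\|_2$ for any $\gamma<1$, even for uniform attributions.*

By (8), the theorem says that a certain gap function is nonincreasing beyond $\|c\|_2$. We prove a stronger differential inequality.

For $\lambda>0$ and $\kappa\ge0$, let $\mathcal C(\lambda,\kappa)$ be the set of gap functions $W$ of pairs $X\preceq Y$ that satisfy

$$-\kappa\,sW'(s)\ge\lambda^2(s-\lambda)W(s) \tag{9}$$

for all $s>0$. Put $\beta=\kappa/\lambda^2$ and $\alpha=\lambda-\beta$. Then (9) is equivalent to

$$\beta\big(W(s)-sW'(s)\big)\ge(s-\alpha)W(s). \tag{10}$$

By Lemma 1(iv), the gap function of a pair $X\preceq Y$ satisfies (10) automatically for $s\le\alpha$.

*Proof of Theorem 2.* Discard the zero entries of $c$. Put $X_j=c_j\xi_j$, $Y_j=c_j\eta_j$ and $d_j=|c_j|$, taking all these variables to be independent. By Lemma 1, we have $X_j\preceq Y_j$, $X_j\preceq d_jU$ and $Y_j\preceq d_jU$. Number the variables so that

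$$d_2\le d_3\le\dots\le d_n\le d_1 .$$

Let $S_k=X_1+\dots+X_k$ and $T_k=Y_1+\dots+Y_k$, and let $W_k$ be the gap function of $(S_k,T_k)$. Lemma 3 gives $S_k\preceq T_k$. Define

$$\lambda_k=(d_1^2+\dots+d_k^2)^{1/2},\qquad\kappa_k=\sum_{j=1}^{k-1}\lambda_j^2(\lambda_{j+1}-\lambda_j).$$

These satisfy $\kappa_k\le\lambda_k^3/3$ and $\alpha_k:=\lambda_k-\kappa_k/\lambda_k^2\ge d_1$. We prove by induction on $n$ that

$$W_n\in\mathcal C(\lambda_n,\kappa_n). \tag{11}$$

For $n=1$, this holds because $W_1\ge0$ vanishes on $[d_1,\infty)$.

Let $n\ge2$. For $k<n$, let $G_k$ be the gap function of $(X_n+T_k,\,Y_n+T_k)$. This pair is also ordered by $\preceq$, by Lemma 3. We have

$$W_n(s)=\mathbf E\,W_{n-1}(s-X_n)+G_{n-1}(s). \tag{12}$$

By the induction hypothesis and Lemma 4 of Appendix B, the first term satisfies (9) with parameters $(\lambda_n,\kappa_n)$ for $s>\alpha_n$. Inequality (9) is linear in $W$, and it is automatic for $W_n$ when $s\le\alpha_n$. It therefore suffices to show that $G_{n-1}\in\mathcal C(\lambda_n,\kappa_n)$.

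Put $\gamma_k=(\lambda_k^2+d_n^2)^{1/2}$, so that $\gamma_{n-1}=\lambda_n$. Define

$$\kappa^*=\kappa_n-\sum_{k=1}^{n-2}\gamma_k^2(\gamma_{k+1}-\gamma_k).$$

We claim that

$$d_1^2(\gamma_1-d_1)\le\kappa^*\le\tfrac13(\gamma_1^3-d_1^3). \tag{13}$$

Given (13), Lemma 6 yields $G_1\in\mathcal C(\gamma_1,\kappa^*)$, with $\kappa^*\le\gamma_1^3/3$ and $\gamma_1-\kappa^*/\gamma_1^2\ge d_1$. Since $G_{k+1}(s)=\mathbf E\,G_k(s-Y_{k+1})$, applying Lemma 4 a total of $n-2$ times gives $G_{n-1}\in\mathcal C(\lambda_n,\kappa_n)$.

To prove (13), write $D(v,p)=v(\sqrt{v+p}-\sqrt v)$. Then

$$\kappa^*=\sum_{k=1}^{n-1}D(\lambda_k^2,d_{k+1}^2)-\sum_{k=1}^{n-2}D(\gamma_k^2,d_{k+1}^2).$$

Direct calculation gives

$$D(v,p)+D(v+p,p')=D(v,p+p')+\frac{pp'}{\sqrt{v+p+p'}+\sqrt{v+p}}.$$

When $p\le p'$, exchanging $p$ and $p'$ cannot increase this expression. For $1\le k\le n-2$, it follows that

$$D(\lambda_k^2,d_{k+1}^2)+D(\lambda_{k+1}^2,d_n^2)\ge D(\lambda_k^2,d_n^2)+D(\gamma_k^2,d_{k+1}^2).$$

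Summing over $k$ gives $\kappa^*\ge D(d_1^2,d_n^2)$, which is the lower bound in (13).

For the upper bound, substitute

$$D(v,p)=\frac{(v+p)^{3/2}-v^{3/2}}3-\int_0^p\frac{z\,dz}{2\sqrt{v+z}}$$

into $\kappa^*$. The first terms telescope to $(\gamma_1^3-d_1^3)/3$. The integral is nonnegative and decreasing in $v$, and $\gamma_k\ge\lambda_k$. Hence the integrals make a nonpositive contribution in total. This proves (13), and with it (11).

If $n\ge2$, then $\kappa_n>0$, and (11) gives $W_n'(t)\le0$ for $t\ge\lambda_n=\|c\|_2$. By (8), this is (LC4). If $n=1$, both sides of (LC4) are zero.

Finally, take uniform attributions, $c=(1,0,\dots,0)$ and $0<t<1$. Theorem 1 gives

$$P^*(c,t)=\frac{1-t}{1+t}>\frac{1-t}2=P^\eta(c,t),$$

so no smaller multiple of $\|c\|_2$ can serve as the threshold. $\square$

**Remark 1.** Domination of cumulant generating functions does not imply (LC4), and neither does the convex order. Let $\xi_j=\pm1/2$ with equal probabilities. This variable precedes $U$ in the convex order. For $c=(1,1,1,1,1)$ and $t=2.45>\sqrt5$, the violation probability is $1/32\approx0.0313$, while uniform parameters give $0.0280$.

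**Remark 2.** The upper bounds in both theorems use only $\xi_j\preceq\eta_j$, which is a convex condition on the law of $\xi_j$. They therefore also hold for mixtures of the laws in Definition 1, which may have many modes.

**Corollary 2.1.** *Let the attributions be as in Theorem 2, and let $\mathcal U$ contain the Euclidean unit ball. Then*

$$B^*(\mathcal U)=\sup_{c\neq0}P^\eta\big(c,h_{\mathcal U}(c)\big).$$

*If the attributed distributions are symmetric, then the polyhedral and interval + polyhedral sets with $\Gamma\ge\sqrt n$ have*

$$B^*=\Pr\{\eta_1+\dots+\eta_n>\Gamma\}. \tag{LC5}$$

*If they are uniform on $[-1,1]$, then the ellipsoidal and interval + ellipsoidal sets with $\Omega\ge1$ have*

$$B^*\le1.346\,\big(1-\Phi(\sqrt3\,\Omega)\big). \tag{LC6}$$

*In both cases the true distributions may be asymmetric.*

*Proof.* The first statement follows from Theorem 2, since $h_{\mathcal U}(c)\ge\|c\|_2$. The four named sets contain the unit ball in the stated ranges.

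Let $z$ attain the minimum in (3). Since $|\eta_j|\le1$, a violation for the intersected set implies $z^\top\eta>h_{\mathcal U}(z)$. For the upper bounds, it thus suffices to treat the polyhedral and ellipsoidal sets.

Let $R$ be symmetric and unimodal. Then $\Pr\{R>\Gamma-x\}+\Pr\{R>\Gamma+x\}$ is nondecreasing in $x\ge0$. Taking $R=\sum_{k\ne j}z_k\eta_k$ shows that $\Pr\{z^\top\eta>\Gamma\}$ is nondecreasing in $|z_j|$. This is the argument of Birnbaum (1948). It gives the upper bound in (LC5), and $c=(1,\dots,1)$ attains that bound for both sets.

For independent uniform $\eta_j$, He et al. (2023, Theorem 1) proved that

$$\Pr\{z^\top\eta>\Omega\|z\|_2\}\le C_*\big(1-\Phi(\sqrt3\,\Omega)\big)$$

for all $\Omega>0$, with $C_*=1.3451\ldots$. This gives (LC6). $\square$

**Example 2.** For the three distributions of Example 1 and an interval + ellipsoidal set, Guzman et al. (2017, Example 3) need $\Omega=1.139$ to certify a probability of 0.1. By (LC6), the smaller set with $\Omega=1$ certifies $0.057$. It does so for any number of independent, centered, unimodal parameters on $[-1,1]$.

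## 4. Implementation

The robust counterparts themselves are unchanged. Only the size parameters differ. Suppose that the parameters are known to be independent, centered and unimodal on $[-1,1]$, and that the target probability is $\epsilon<1/2$.

- For the box set, take $\Psi=(1-\epsilon)/(1+\epsilon)$.
- For the two ellipsoidal sets, take $\Omega=\max\{1,\ \Phi^{-1}(1-\epsilon/1.346)/\sqrt3\}$.
- For the two polyhedral sets, take the least $\Gamma\ge\sqrt n$ for which

$$\frac1{n!}\sum_{k=0}^n(-1)^k\binom nk\Big(\frac{n-\Gamma}2-k\Big)_+^n\le\epsilon. \tag{14}$$

The left side of (14) is the Irwin–Hall formula for (LC5). It is monotone in $\Gamma$, so bisection applies. If the result exceeds $\sqrt n$, then no valid *a priori* bound for this class can return a smaller value.

To assess a solution with positive slack, compute $c$ and $t$. If the attributions lie in $[-1,1]$ and $t\ge\|c\|_2$, the exact worst-case probability is $P^\eta(c,t)$. Otherwise, (LC1) gives an upper bound. Both quantities involve only the one-dimensional distribution of $c^\top\eta$.

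## 5. Comparisons of *a priori* bounds

The planning problem of Guzman et al. (2017) has $n=12$ uncertain prices with uniform attributions. Table 1 evaluates the bounds for this case. With $\Omega=\Gamma/\sqrt{12}$, the polyhedral bounds (KBP1) and (GMF6) of that paper have the same value as its ellipsoidal bound (GMF7′).

**Table 1.** *A priori* bounds for 12 independent, centered, unimodal parameters on $[-1,1]$.

| $\Gamma$ | $\Omega$ | (KBP1), (GMF6), (GMF7′) | Polyhedral, from (5) | Polyhedral, exact (LC5) | Ellipsoidal (LC6) |
|---|---|---|---|---|---|
| 4 | 1.155 | 0.126 | 0.0606 | 0.0223 | 0.0306 |
| 5 | 1.443 | 0.0366 | 0.0152 | 0.00558 | 0.00836 |
| 6 | 1.732 | 0.00742 | 0.00274 | 0.00101 | 0.00182 |

In these cases, the Chernoff bounds exceed the exact polyhedral worst case by factors between 5.6 and 7.4. A budget of 4 under (LC5) gives a stronger guarantee than a budget of 5 under (GMF6).

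## 6. Conclusion

For independent centered parameters with unimodal likelihood ratios, a centered log-concave attribution on $[-1,1]$ is exactly the worst case for a linear constraint once $t\ge\|c\|_2$. In this range, the uniformity principle for linear constraints holds with symmetry replaced by a zero mean. For smaller positive slack, and for unbounded attributions, (LC1) bounds the loss.

We have not determined $P^*(c,t)$ below the threshold when $c$ has several nonzero entries. In particular, we do not know whether $\|c\|_2$ can be replaced by $\|c\|_\infty$ for uniform attributions.

## Appendix A. Lemmas on the order $\preceq$

Let $Y$ be centered and log-concave. For $\inf I\le l<0<r\le\sup I$, define

$$\nu_{l,r}=g\,\mathbf 1_{(l,r)}\,dx+\frac{q_Y(l)}{|l|}\,\delta_l+\frac{q_Y(r)}r\,\delta_r ,$$

where atoms at infinite endpoints are omitted. This measure has mean zero, and $q_{\nu_{l,r}}=q_Y\mathbf 1_{[l,r)}$. Its atoms satisfy

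$$q_Y(l)/|l|\ge\Pr\{Y<l\},\qquad q_Y(r)/r\ge\Pr\{Y>r\}. \tag{A.1}$$

In particular, its total mass is at least 1.

**Lemma 1.** *Let $Y$ be centered and log-concave, and let $X$ be centered with law $\mu$.*

*(i) If $X$ is unimodal relative to $Y$, then $X\preceq Y$.*

*Now suppose that $X\preceq Y$.*

*(ii) If $|Y|\le d$, then $X\preceq dU$ and $|X|\le d$.*

*(iii) We have $\mu=p\,\delta_0+\int_0^{h_0}\nu_{l_h,r_h}\,dh$ for some $p\ge0$, some $h_0\in[0,1]$, and endpoints $l_h,r_h$ that are monotone in $h$.*

*(iv) The gap function of $(X,Y)$ satisfies $W\ge0$ and $W-sW'\ge0$.*

*(v) For $t>0$, we have $\Pr\{X>t\}\le q_Y(t)\big/\big(q_Y(t)+t\Pr\{Y\le t\}\big)$.*

*Proof.* (i) Let $s\in I$ with $s>m$. For $0<h<\varphi(s)$, the set $\{x\in I:x>s,\ \varphi(x)>h\}$ is a possibly empty interval with endpoints $s$ and $r_h\ge s$. Therefore

$$q_X(s)=\int_0^{\varphi(s)}\big(q_Y(s)-q_Y(r_h)\big)\,dh\le\varphi(s)q_Y(s)=\tau_Y(s)\varphi(s)g(s).$$

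For $s<m$, argue in the same way from $q_X(s)=-\mathbf E[X\mathbf 1_{X\le s}]$. Outside the closure of $I$, we have $q_X=0$.

(ii) The variable $Y$ is unimodal relative to $dU$, so (i) gives $\tau_Y\le\tau_{dU}$. Hence $X\preceq dU$. By (7), $q_X$ vanishes almost everywhere outside $[-d,d]$, so $|X|\le d$.

(iii) Put $\rho=q_X/q_Y$ on $I$. By (6),

$$d\rho=-\frac{s\,g(s)}{q_Y(s)^2}\big(\tau_Y(s)\,\mu(ds)-q_X(s)\,ds\big).$$

Thus $\rho$ is nondecreasing to the left of 0 and nonincreasing to the right of 0. It is continuous at 0. For $0<h<h_0:=\rho(0)$, the set $\{\rho>h\}$ is therefore an interval with endpoints $l_h<0<r_h$. It follows that

$$q_X=\int_0^{h_0}q_{\nu_{l_h,r_h}}\,dh\quad\text{almost everywhere}.$$

By (6), the function $q$ determines a measure away from the origin. This gives the representation. Each $\nu_{l,r}$ has mass at least 1, so $h_0\le1$.

(iv) Since $\rho\le1$, identity (8) gives $W-sW'\ge0$. Hence $W(s)/s$ is nonincreasing on each open half-line. It tends to 0 at $\pm\infty$, so $W\ge0$.

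(v) The claim is equivalent to the linear inequality

$$t\Pr\{Y\le t\}\,\mu\big((t,\infty)\big)\le q_Y(t)\,\mu\big((-\infty,t]\big).$$

This is trivial for $\delta_0$, and for $\nu_{l,r}$ with $r\le t$. If $r>t$, then $t\,\nu_{l,r}((t,\infty))\le q_Y(t)$. Also $\nu_{l,r}((-\infty,t])\ge\Pr\{Y\le t\}$, by (A.1). Now apply (iii). $\square$

In the next two lemmas, $Y_1$ and $Y_2$ are independent, centered and log-concave, and $T=Y_1+Y_2$. We write $g_i$, $F_i$, $\bar F_i=1-F_i$ and $q_i$ for the functions associated with $Y_i$. For a fixed $s$ in the interior of the support of $T$, put $\tau=\tau_T(s)$ and

$$A(x)=\int_{-\infty}^x\big[\tau g_1(v)g_2(s-v)-q_1(v)g_2(s-v)-g_1(v)q_2(s-v)\big]\,dv .$$

By (6) and the definition of $\tau$, we have $A(\pm\infty)=0$.

**Lemma 2.** *We have $\tau g_2(s)\ge q_2(s)$. Moreover, for every real $x$,*

$$xA(x)+q_1(x)\big[\tau g_2(s-x)-q_2(s-x)\big]\ge0. \tag{A.2}$$

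*Proof.* For $\theta\in[0,1]$, define

$$H_\theta(x)=\tau g_2(s-x)-q_2(s-x)+x\big(\theta-\bar F_2(s-x)\big).$$

Integration by parts, using $q_1'=-xg_1$, gives

$$\int_{-\infty}^xH_\theta g_1=A(x)-q_1(x)\big(\theta-\bar F_2(s-x)\big).$$

Hence $\int H_\theta g_1=0$. Also, for every $\theta$, the left side of (A.2) equals

$$x\int_{-\infty}^xH_\theta g_1+q_1(x)H_\theta(x). \tag{A.3}$$

*Step 1: each $H_\theta$ is quasiconcave.* Regard $H_\theta$ as a function of $z=s-x$. In the interior of the support of $Y_2$, it is locally Lipschitz with derivative

$$g_2(z)\left[\tau(\ln g_2)'(z)+s+(1-\theta)\frac{\bar F_2(z)}{g_2(z)}-\theta\frac{F_2(z)}{g_2(z)}\right].$$

The bracket is nonincreasing, because $g_2$, $\bar F_2$ and $F_2$ are log-concave. To the left of the support the derivative is $1-\theta\ge0$, and to the right it is $-\theta\le0$. A jump at the left endpoint is upward, and a jump at the right endpoint is downward. This proves quasiconcavity. We also have $H_0(-\infty)=0$ and $H_1(+\infty)=0$, with limits taken in $x$.

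*Step 2: the common value $H_\theta(0)=\tau g_2(s)-q_2(s)$ is nonnegative.* Suppose that it is negative. Let $\Theta_+$ be the set of $\theta$ for which $H_\theta$ is positive somewhere on $(0,\infty)$. Define $\Theta_-$ in the same way for $(-\infty,0)$. Both sets are open in $[0,1]$, and they are disjoint by quasiconcavity.

They also cover $[0,1]$. Indeed, if $H_\theta\le0$, then $\int H_\theta g_1=0$ forces $H_\theta$ to have zeros on both sides of the origin. This contradicts $H_\theta(0)<0$.

The two limits in Step 1 and quasiconcavity show that $0\notin\Theta_+$ and $1\notin\Theta_-$. Both sets are therefore nonempty, which contradicts the connectedness of $[0,1]$.

*Step 3: proof of (A.2).* Step 2 settles $x=0$. Changing the signs of $Y_1$, $Y_2$, $s$ and $x$ leaves (A.2) unchanged, so let $x>0$.

If $H_0(x)\ge0$, then $H_0\ge0$ on $(-\infty,x]$ by Step 1. Hence (A.3) with $\theta=0$ is nonnegative.

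Suppose instead that $H_0(x)<0$. Steps 1 and 2 give $H_1(x)\ge0$, so $H_\theta(x)=0$ for some $\theta\in(0,1]$. For $0\le\theta'<\theta$, we have $H_{\theta'}(x)<0\le H_{\theta'}(0)$, and so $H_{\theta'}<0$ on $[x,\infty)$. Letting $\theta'\uparrow\theta$ gives $H_\theta\le0$ on that half-line. Thus (A.3) equals $-x\int_x^\infty H_\theta g_1\ge0$. $\square$

**Lemma 3.** *If $X_1\preceq Y_1$ and $X_2\preceq Y_2$, with $X_1$ and $X_2$ independent, then $X_1+X_2\preceq Y_1+Y_2$.*

*Proof.* Inequality (7) for $\mu_1*\mu_2$ is linear in each factor. By Lemma 1(iii), it suffices to verify it when each factor is $\delta_0$ or one of the measures $\nu_{l,r}$. Lemma 2 gives $\tau_{Y_2}\le\tau_T$, and likewise $\tau_{Y_1}\le\tau_T$. This settles the cases that involve $\delta_0$.

Let $\mu_i=\nu_{l_i,r_i}$ be formed from $Y_i$. Put $q=q_{\mu_1*\mu_2}$, and let $f$ be the density of the absolutely continuous part of $\mu_1*\mu_2$. We show that $\tau_Tf-q\ge0$ at every $s$ that is not the sum of an endpoint of $(l_1,r_1)$ and an endpoint of $(l_2,r_2)$. Consider the interval

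$$(x_-,x_+)=(l_1,r_1)\cap(s-r_2,\,s-l_2).$$

If it is empty, then $q(s)=0$. Otherwise $s$ is interior to the support of $T$, and (6) gives

$$\begin{aligned}\tau f(s)-q(s)={}&A(x_+)-A(x_-)+\sum_{\substack{x\in\{l_1,r_1\}\\ s-x\in(l_2,r_2)}}\frac{q_1(x)}{|x|}\big[\tau g_2(s-x)-q_2(s-x)\big]\\&+\sum_{\substack{z\in\{l_2,r_2\}\\ s-z\in(l_1,r_1)}}\frac{q_2(z)}{|z|}\big[\tau g_1(s-z)-q_1(s-z)\big].\end{aligned}$$

The summands correspond one-to-one to the finite endpoints $x_\pm$. At an infinite endpoint, $A$ vanishes. Pair each summand with its term $\pm A(x_\pm)$.

If the endpoint is $x_+=r_1$ or $x_-=l_1$, the pair equals the left side of (A.2) divided by $|x|$. If it is $x_+=s-l_2$ or $x_-=s-r_2$, the same holds with the indices exchanged, because the exchange replaces $A(z)$ by $-A(s-z)$. Every pair is therefore nonnegative. $\square$

## Appendix B. Lemmas for Theorem 2

The first lemma describes the effect of adding one summand. The parameters $\alpha$ and $\beta$ are those in (10).

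**Lemma 4.** *Let $W\in\mathcal C(\lambda,\kappa)$ with $0\le\kappa\le\lambda^3/3$, and let $X\preceq dU$ with $0<d\le\alpha$. Put*

$$\tilde\lambda=\sqrt{\lambda^2+d^2},\qquad\tilde\kappa=\kappa+\lambda^2(\tilde\lambda-\lambda),\qquad\tilde\beta=\tilde\kappa/\tilde\lambda^2,\qquad\tilde\alpha=\tilde\lambda-\tilde\beta .$$

*Then $\tilde\kappa\le\tilde\lambda^3/3$ and $\tilde\alpha\ge\alpha$. Moreover, $\tilde W(t)=\mathbf E\,W(t-X)$ satisfies (9) with parameters $(\tilde\lambda,\tilde\kappa)$ for all $t>\tilde\alpha$.*

*Proof.* The first claim follows from $\lambda^2(\tilde\lambda-\lambda)\le(\tilde\lambda^3-\lambda^3)/3$. The second follows from

$$\tilde\beta=\lambda^2(\tilde\lambda-\alpha)/\tilde\lambda^2\le\tilde\lambda-\alpha .$$

Write $Q(s)=W(s)-sW'(s)\ge0$ and $\tilde Q(t)=\tilde W(t)-t\tilde W'(t)$. Fix $t>\tilde\alpha$, and put

$$Z=t-X\ge t-d>0,\qquad u=\sqrt{t^2-d^2},\qquad N=\mathbf E\frac{Q(Z)}Z,\qquad M=\mathbf E\frac{XW(Z)}Z .$$

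The function $x\mapsto W(t-x)/(t-x)$ is Lipschitz on $[-d,d]$, with derivative $Q(t-x)/(t-x)^2\ge0$. Fubini's theorem and (7) give

$$M=\int_{-d}^dq_X(x)\frac{Q(t-x)}{(t-x)^2}\,dx\le\mathbf E\left[\frac{d^2-X^2}2\cdot\frac{Q(Z)}{Z^2}\right]\le(t-u)N .$$

The last step uses the identity $2(t-u)(t-x)-(d^2-x^2)=(x-t+u)^2$.

Since $W'(Z)=(W(Z)-Q(Z))/Z$, we obtain

$$\tilde Q(t)=tN-M\ge uN .$$

Now multiply (10) at $s=Z$ by $t/Z$ and take expectations. This gives $\beta tN\ge(t-\alpha)\tilde W(t)-\alpha M$. Therefore

$$(t-\alpha)\tilde W(t)\le(\lambda t-\alpha u)N\le\frac{\lambda t-\alpha u}u\,\tilde Q(t).$$

Because $u^2-\lambda^2=t^2-\tilde\lambda^2$, this can be written as

$$\tilde Q(t)\ge\Big(1+\frac{t-\tilde\lambda}{R(t)}\Big)\tilde W(t),\qquad R(t)=\frac{(u+\lambda)(\lambda t-\alpha u)}{t(t+\tilde\lambda)}>0 .$$

The desired inequality is the same one with $\tilde\beta$ in place of $R(t)$. Since $\tilde W\ge0$, it suffices to show that $R\ge\tilde\beta$ on $(\alpha,\tilde\lambda]$ and $R\le\tilde\beta$ on $[\tilde\lambda,\infty)$.

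We have $R(\tilde\lambda)=\tilde\beta$ and $R(\infty)=\beta$. Differentiation gives

$$\frac{R'(t)}{R(t)}=\frac{d^2}u\left[\frac1{u\tilde\lambda+t\lambda}-\frac\alpha{t(\lambda t-\alpha u)}\right].$$

This has the same sign as

$$\frac t{t+\tilde\lambda}\cdot\frac{t-\alpha}{\sqrt{t^2-d^2}}-\frac\alpha\lambda ,$$

which is increasing in $t>\alpha$ because $d\le\alpha$. At $t=\tilde\lambda$ it equals $(\tilde\lambda-3\alpha)/(2\lambda)$. This is negative, since $\tilde\lambda\le\sqrt2\,\lambda$ and $\alpha\ge2\lambda/3$.

Hence $R$ decreases on $(\alpha,\tilde\lambda]$, and $R\le\max\{\tilde\beta,\beta\}$ on $[\tilde\lambda,\infty)$. Finally,

$$\tilde\beta-\beta=\frac{\tilde\lambda-\lambda}{\tilde\lambda^2}\big(\alpha(\lambda+\tilde\lambda)-\lambda\tilde\lambda\big)\ge0,$$

because $\alpha\ge2\lambda/3$ and $\tilde\lambda\le2\lambda$. $\square$

The last two lemmas start the recursion for the second term in (12).

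**Lemma 5.** *Let $g$ be a centered log-concave density on $[-1,1]$, and let $0\le r<m\le1$. Put $t=1+r$, $y=t-m$ and $\psi(x)=1+2r(t-x)/m^2$. Then*

$$\int_y^1\psi g\le m\,g(y).$$

*Proof.* We have $0\le y<1$ and $\int_y^1\psi=m-r^3/m^2\le m$. This proves the claim if $g\le g(y)$ on $(y,1)$.

Otherwise $y\in I$, and the right derivative $k$ of $\ln g$ at $y$ is positive. Put $\hat g(x)=g(y)e^{k(x-y)}$. By log-concavity, $g\le\hat g$, and $g/\hat g$ is nondecreasing on $[-1,y]$. Choose $z\in(y,1]$ with $\int_y^z\hat g=\int_y^1g$. Replacing $g$ on $(y,1)$ by $\hat g\,\mathbf 1_{(y,z)}$ moves mass to the left. Since $\psi$ is nonincreasing and $g$ is centered,

$$\int_y^1\psi g\le\int_y^z\psi\hat g,\qquad\int_{-1}^zx\,\omega(x)\hat g(x)\,dx\le0, \tag{B.1}$$

where $\omega=g/\hat g$ on $[-1,y]$ and $\omega=1$ on $[y,z]$.

The function $\omega$ is nondecreasing, so $x\omega(x)\ge x\omega(0)$. Also $\omega(0)>0$. The second inequality in (B.1) therefore implies

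$$\int_0^zve^{kv}\,dv\le\int_0^1ve^{-kv}\,dv .$$

Put $p^*=\int_0^ze^{kv}dv$. The substitution $p=(e^{kv}-1)/k$ turns the left side into $\int_0^{p^*}k^{-1}\ln(1+kp)\,dp$. This is at least $\int_0^{p^*}pe^{-kp}\,dp$, so $p^*\le1$. Equivalently,

$$\int_0^z(e^{kv}-1)\,dv\le1-z .$$

The ratio $\ell^{-2}\int_0^\ell(e^{kv}-1)\,dv$ increases with $\ell$. Moreover, $1-y/z\le1-y=m-r\le1-r/m$, and $1\le\psi\le1+2r/m$ on $[y,1]$. Consequently,

$$\int_y^z\psi(x)\big(e^{k(x-y)}-1\big)dx\le\Big(1+\frac{2r}m\Big)\Big(1-\frac rm\Big)^2(1-z)\le1-z\le\int_z^1\psi .$$

Thus $\int_y^z\psi\hat g\le g(y)\int_y^1\psi\le m\,g(y)$. The first inequality in (B.1) completes the proof. $\square$

**Lemma 6.** *Let $X\preceq Y$ with $|Y|\le d$. Let $Y_1$ be independent of both, centered and log-concave, with $|Y_1|\le d_1$ and $d\le d_1$. Put $\lambda=(d_1^2+d^2)^{1/2}$, and suppose that*

$$d_1^2(\lambda-d_1)\le\kappa\le\tfrac13(\lambda^3-d_1^3).$$

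*Then $\alpha=\lambda-\kappa/\lambda^2\ge d_1$, and the gap function $G$ of $(X+Y_1,\,Y+Y_1)$ belongs to $\mathcal C(\lambda,\kappa)$.*

*Proof.* By scaling, assume that $d_1=1$, so that $1<\lambda\le\sqrt2$. The upper bound on $\kappa$ gives $\kappa\le\lambda^2(\lambda-1)$, and hence $\alpha\ge1$. Lemma 3 gives $X+Y_1\preceq Y+Y_1$, so (9) holds on $(0,\alpha]$.

Let $w$ be the gap function of $(X,Y)$, and let $g$ be the density of $Y_1$. The function $w$ vanishes on $[d,\infty)$. By (8) and Lemma 1(iv), for $x>0$,

$$w(x)=\int_0^dx\,\mathbf 1_{x<m}\,\pi(m)\,dm,\qquad\pi(m)=\frac{q_Y(m)-q_X(m)}{m^2}\ge0 .$$

For $t\ge1$, it follows that

$$G(t)=\mathbf E\,w(t-Y_1)=\int_0^dK_m(t)\pi(m)\,dm,\qquad K_m(t)=\int_{t-m}^\infty(t-x)g(x)\,dx .$$

The function $K_m$ is locally Lipschitz and vanishes for $t\ge1+m$. For almost every $t\in(1,1+m)$, Lemma 5 gives

$$K_m'(t)=\int_{t-m}^1g-m\,g(t-m)\le-\frac{2(t-1)}{m^2}K_m(t)\le-\frac{2(t-1)}{d^2}K_m(t).$$

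Hence $K_m(t)e^{(t-1)^2/d^2}$ is nonincreasing on $[1,\infty)$. The same is then true with $G$ in place of $K_m$, so

$$-G'(t)\ge\frac{2(t-1)}{d^2}\,G(t),\qquad t\ge1. \tag{B.2}$$

This proves (9) on $[1,\lambda]$, where the right side of (9) is nonpositive.

For $t>\lambda$, inequality (B.2) reduces (9) to $2t(t-1)/(t-\lambda)\ge\lambda^2d^2/\kappa$. By the arithmetic–geometric mean inequality and $\lambda(\lambda-1)\ge(\lambda-1)^2$,

$$\frac{2t(t-1)}{t-\lambda}=2(t-\lambda)+4\lambda-2+\frac{2\lambda(\lambda-1)}{t-\lambda}\ge2+8(\lambda-1).$$

On the other hand, $\kappa\ge\lambda-1$, $d^2=\lambda^2-1$ and $\lambda\le\sqrt2$ give

$$\frac{\lambda^2d^2}\kappa\le\lambda^2(\lambda+1)=2+(\lambda-1)(\lambda^2+2\lambda+2)\le2+7(\lambda-1).$$

This proves (9) for $t>\lambda$. $\square$

## References

Barmish, B. R., Lagoa, C. M., 1997. The uniform distribution: A rigorous justification for its use in robustness analysis. *Mathematics of Control, Signals and Systems* 10, 203–222.

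Ben-Tal, A., Nemirovski, A., 2000. Robust solutions of linear programming problems contaminated with uncertain data. *Mathematical Programming* 88, 411–424.

Bentkus, V., 2004. On Hoeffding's inequalities. *Annals of Probability* 32, 1650–1673.

Bertsimas, D., den Hertog, D., Pauphilet, J., 2021. Probabilistic guarantees in robust optimization. *SIAM Journal on Optimization* 31, 2893–2920.

Bertsimas, D., Sim, M., 2004. The price of robustness. *Operations Research* 52, 35–53.

Birnbaum, Z. W., 1948. On random variables with comparable peakedness. *Annals of Mathematical Statistics* 19, 76–81.

Bobkov, S. G., Götze, F., Houdré, C., 2001. On Gaussian and Bernoulli covariance representations. *Bernoulli* 7, 439–451.

Cacoullos, T., Papathanasiou, V., Utev, S. A., 1994. Variational inequalities with examples and an application to the central limit theorem. *Annals of Probability* 22, 1607–1618.

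Chung, K. L., 1953. Sur les lois de probabilité unimodales. *Comptes Rendus de l'Académie des Sciences de Paris* 236, 583–584.

Eden, R., Viens, F., 2013. General upper and lower tail estimates using Malliavin calculus and Stein's equations. In: *Seminar on Stochastic Analysis, Random Fields and Applications VII*. Birkhäuser.

Guzman, Y. A., Matthews, L. R., Floudas, C. A., 2017. New *a priori* and *a posteriori* probabilistic bounds for robust counterpart optimization: II. *A priori* bounds for known symmetric and asymmetric probability distributions. *Computers & Chemical Engineering* 101, 279–311.

He, X., Tkocz, T., Wyczesany, K., 2023. A sharp Gaussian tail bound for sums of uniforms. arXiv:2305.06235.

Kang, S.-C., Brisimi, T. S., Paschalidis, I. C., 2013. Distribution-dependent robust linear optimization with applications to inventory control. *Annals of Operations Research*, 1–35.

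Lagoa, C. M., 2003. Probabilistic enhancement of classical robustness margins: A class of nonsymmetric distributions. *IEEE Transactions on Automatic Control* 48, 1990–1994.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 307–358.

Nemirovski, A., Shapiro, A., 2006. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17, 969–996.

Pinelis, I., 1998. Optimal tail comparison based on comparison of moments. In: *High Dimensional Probability*, Progress in Probability 43. Birkhäuser, 297–314.

Shapiro, A., 2006. Worst-case distribution analysis of stochastic programs. *Mathematical Programming* 107, 91–96.

Stein, C., 1986. *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Viens, F. G., 2009. Stein's lemma, Malliavin calculus, and tail bounds, with application to polymer fluctuation exponent. *Stochastic Processes and their Applications* 119, 3671–3698.

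Whitt, W., 1985. Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* 22, 619–633.
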